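# The Exact Threshold for Generic Outlier Detection in Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far an arm must lie from the other arms before it can be declared an outlier, when the distribution of the expected rewards is unknown. The outlier may lie above, below or between the normal arms. Earlier work fixes an outlier rule and studies the cost of evaluating it. We instead require that false alarms be rare, and derive the best possible rule. Normal arms come from unknown log-concave populations, each holding at least a fraction $1-\rho$ of the $n$ arms, and all other arms are arbitrary. In every fixed dimension we find an explicit geometric score $S$ with a sharp threshold. At false-alarm level $n^{-a}$, one algorithm detects an arm with mean $x$ whenever $S(x)>1+a$. Apart from boundary cases, no algorithm can guarantee this when $S(x)<1+a$, even with unlimited pulls. Our algorithm also attains the optimal number of pulls, including the leading constant. For scalar rewards we give a nearest-neighbor rule that detects outliers at the optimal distance, of order $1/\log n$, at constant confidence.

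## 1 Introduction

In pure-exploration Multi-Armed Bandit (MAB) problems, a learner pulls noisy arms in order to answer a question about their expected rewards. Outlier arm detection asks which arms do not belong with the rest, such as a fraudulent account among honest ones.

Zhuang et al. [2] introduced the problem with the $k$-sigma rule. Ban and He [1] pointed out that this rule misses low and intermediate outliers. They also noted that a good $k$ depends on the *global distribution* of the expected rewards, which is unknown. They therefore proposed $(\epsilon,\rho)$-outlier groups. Roughly, such a group has fewer than $(1-\rho)n$ arms, and its distance from the remaining arms exceeds $1+\epsilon$ times every spacing on either side of it. Their aim was one detector that works across global distributions. Two obstacles to this aim remain.

First, the outliers that a rule defines can arise by chance. For every fixed $\epsilon$, two ordinary populations with no contamination can produce an $(\epsilon,\rho)$-outlier group with probability at least $1/e-o(1)$ (Corollary 6.3).

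Second, each existing guarantee is relative to its own rule. None says whether another rule could safely detect closer outliers.

We address both obstacles by taking the false-alarm probability as the specification. From [1] we keep the principle that a normal group holds at least $(1-\rho)n$ arms. Some assumption on the shape of a normal group is also needed, because an arm at any point $x$ is a plausible draw from a law with mass $1/n$ at $x$. We assume log-concavity, which includes uniform laws, truncated Gaussian and exponential laws, and many skewed laws. Our contributions are as follows.

1. We define an outlier score $S$ and a pulling algorithm, Shape-Constrained OUTlier detection (SCOUT). It controls false alarms for every $n$, without clean reference data or a distance parameter (Theorem 5.1).
2. We prove that $S(x)=1+a$ is the detection threshold at level $n^{-a}$. This holds for every global distribution, up to arbitrarily small perturbations, in every fixed dimension (Theorems 5.2 and 5.3).
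3. We determine the optimal number of pulls with its leading constant. Knowing the global distribution does not improve that constant (Theorem 5.6).
4. For scalar rewards we locate the finer threshold at constant confidence. It is attained by a $k$-th nearest-neighbor rule, an extension that [1] left for future work (Theorems 6.1 and 6.2).

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 present and analyze SCOUT. Section 6 treats constant confidence, and Section 7 concludes.

## 2 Related Work

**MAB problems.** Our lower bound on pulls uses the change-of-measure lemma of Kaufmann et al. [6]. Our screening step is a one-sided sequential test with a mixture boundary, as in Robbins [7]. Malloy and Nowak [8] showed that sequential testing can save a logarithmic factor in sparse recovery when the null coordinates share one law. Here the normal arms have different means, and the region to test against must be learned.

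**Outlier detection.** Davies and Gather [9] calibrate outlier rules by their false-alarm probability under a Gaussian model. Roquain and Verzelen [10] quantify the cost of an unknown null in multiple testing, chiefly for Gaussian nulls. Conformal tests [11] need no shape assumption, but use a reference sample and give no $p$-values below roughly its inverse size. Gu et al. [12] give sufficient separation conditions for nearest-neighbor detectors.

Three earlier ideas are close to our methods. Hanson and Koopmans [13] and Barlow and Proschan [14] extrapolate beyond a clean scalar sample by comparison with the exponential law, and we use this comparison in Section 6. The dilation inequality of Nazarov, Sodin and Volberg [15] extrapolates along line segments for a single log-concave measure. Arias-Castro and Jiang [16] estimate the largest log-concave component of a density, and the same domination constraint appears in our score. To our knowledge, a sharp detection threshold for unknown log-concave populations under arbitrary contamination is new even without reward noise.

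**Outlier detection in MAB.** Algorithms are known for the $k$-sigma rule [2, 3], its median-based version [4], the largest gap [5] and the $(\epsilon,\rho)$ rule [1]. The lower bounds in [4, 5] match up to logarithmic factors on particular instances. All of these works take the rule as given.

## 3 Problem Definition

There are $n\ge3$ arms with means $y_i\in Q=[0,1]^d$, where $d$ is fixed. The setting of [1] is $d=1$. The reward law of an arm is determined by its mean, and rewards are independent given the means. A reward $X$ of arm $i$ satisfies $\mathbb E e^{\langle\lambda,X-y_i\rangle}\le e^{\sigma^2|\lambda|^2/2}$ for all $\lambda$, with $\sigma$ known. An algorithm pulls adaptively, stops almost surely, and *flags* a set of arms.

Put $w=1-\rho\in(0,1/2)$. We write $B(z,r)$ for an open Euclidean ball and $E^r$ for the closed $r$-neighborhood of $E$.

A law $G$ is *log-concave* if, for all nonempty compact $A,B$ and $t\in(0,1)$,
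$$G((1-t)A+tB)\ge G(A)^{1-t}G(B)^t .$$
We use the following standard facts [17, 18]. Laws with log-concave densities are log-concave. Log-concave laws have convex support and are closed under weak limits. On the line, their distribution and survival functions are log-concave.

**Definition 3.1 (Populations and validity).** An *environment* is a random vector of means together with disjoint fixed sets of arms, called *populations*. Each population has at least $wn$ arms, whose means are i.i.d. from some log-concave law on $Q$. These arms are *normal*. Nothing is assumed about the other arms. An algorithm is *$\delta$-valid* if, in every environment, it flags some normal arm with probability at most $\delta$.

Listing the flagged arms first then gives a ranking in the sense of [1]: with probability $1-\delta$, every flagged arm precedes every normal arm.

To measure power, take any law $F_n$ on $Q$ as the global distribution. It may itself contain outlier groups. *Plant* the mean $x$ at a uniformly random arm, and draw the other means i.i.d. from $F_n$. Let $\pi_n(x)$ be the probability that the planted arm is flagged.

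**Definition 3.2 (Limit of global distributions).** Put
$$s_n(B)=-\frac{\log\max\{F_n(B),1/n\}}{\log n}\in[0,1].$$
The sequence $(F_n)$ has *limit* $(F,s)$ if $F_n\to F$ weakly and, for all $z\in Q$,
$$\lim_{r\downarrow0}\liminf_n s_n(B(z,r))=\lim_{r\downarrow0}\limsup_n s_n(B(z,r))=s(z).$$

Thus about $n^{1-s(z)}$ arms lie near $z$ when $s(z)<1$. Every sequence has a subsequence with a limit, by weak compactness and a diagonal argument over rational balls. So the definition imposes no regularity on $F_n$.

**Definition 3.3 (Outlier score).** With $\inf\emptyset=\infty$, let
$$
S_w(x)=\inf_{\substack{G\text{ log-concave}\\ wG\le F}}\ \ \sup_{y\in\operatorname{supp}G}\ \ \sup_{0<t\le1}\ \frac{s\big(y+t(x-y)\big)}{t}. \tag{1}
$$
The score is nondecreasing in $w$. Put $S_{w+}=\inf_{w'>w}S_{w'}$. For each $x$, the two scores agree for all but countably many $w$.

The laws $G$ in (1) are the populations that could be hidden in $F$. Suppose one of them has a tail of mass $n^{-b}$ near $x$. Log-concavity then forces mass about $n^{-tb}$ or more at fraction $t$ of the way from $y$ to $x$. The score is the least $b$ for which enough arms lie along all these segments.

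**Example A (a fixed distribution).** If $F_n=F$, then $s$ is $0$ on the support of $F$ and $1$ elsewhere. For $x$ off the support, $1/S_w(x)$ is the largest fraction of the way to $x$ that a whole hidden population can travel without leaving the support.

In particular, let $d=1$, and let $F$ be a mixture of log-concave densities on disjoint closed intervals, with weights above $w$. For a cluster $[y_-,y_+]$ to the left of $x$, define $y_w$ and $D$ by
$$F([y_-,y_w])=w,\qquad D=y_+-y_w. \tag{2}$$
Use the mirror image for clusters to the right. A hidden population lies in one cluster and must reach $y_w$, so the best one is $F$ conditioned on $[y_-,y_w]$. Hence, off the support,
$$S_w(x)=1+\min_{\text{clusters}}\frac{\operatorname{dist}(x,\text{cluster})}{D}.$$

**Example B (Gaussian).** Let $F_n$ be $N(\mu,\tau^2I/(2\log n))$ conditioned on $Q$, with $\mu$ in the interior of $Q$. Then $F$ is the point mass at $\mu$ and $s(z)=\min\{|z-\mu|^2/\tau^2,1\}$. So $S_w(x)=|x-\mu|/\tau$ whenever $|x-\mu|\ge\tau$.

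**Problem Definition.** Given $\rho$, $\delta$ and a miss level $\beta$, design a $\delta$-valid algorithm with $\pi_n(x)\ge1-2\beta$ on the largest possible set of points $x$, using the fewest pulls.

## 4 Proposed Pulling Algorithm

### 4.1 Preliminaries

Let $\hat y_t$ be the average of $t$ rewards of an arm with mean $y$, and put
$$\operatorname{rad}(t,u)=\frac{\sigma}{t}\sqrt{(t+1)\big(2\log(1/u)+d\log(t+1)\big)} .$$
The process $(t+1)^{-d/2}\exp\big(t^2|\hat y_t-y|^2/(2\sigma^2(t+1))\big)$ is a Gaussian mixture of exponential supermartingales. Ville's inequality gives
$$\mathbb P\big(\exists t\ge1:\ |\hat y_t-y|>\operatorname{rad}(t,u)\big)\le u. \tag{3}$$
For a binomial variable $M$ with mean $m$, and for $0<h\le1/2$ and $L>0$, the Chernoff and Bernstein bounds give
$$\mathbb P\Big(M<(1-h)m-\frac L{2h}\Big)\le e^{-L},\qquad \mathbb P\Big(M>(1+h)m+\frac Lh\Big)\le e^{-L}. \tag{4}$$

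SCOUT takes $\delta\in(0,1)$, $\beta\in(0,1/2]$ and a grid resolution $h\in(0,1/2]$. Validity does not depend on $h$. Partition $Q$ into $N=\lceil\sqrt d/h\rceil^d$ *cells* of diameter at most $h$, and set
$$\alpha=\frac{\beta\delta}{n},\quad q=\frac{h^2}{\log^2n},\quad L=\log\frac{2^N}{w\alpha},\quad t_0=\min\{t:\operatorname{rad}(t,\alpha/n)\le h\}.$$

### 4.2 SCOUT Algorithm

*Step 1: Pilot.* Select each arm independently with probability $q$, and pull each selected arm $t_0$ times. For each union $U$ of cells, let $X(U)$ count the pilot arms whose average reward lies in $U^{2h}$.

*Step 2: Normal zone.* Call a log-concave law $G$ on $Q$ *feasible* if
$$(1-h)\,wnq\,G(U)\le X(U)+L/h\quad\text{for every union }U\text{ of cells}.$$
Let $Z$ be the union of the cells $C$ such that $G(C)>\delta/(2nN)$ for some feasible $G$. The *target region* is
$$\widehat R=\{x\in Q:\operatorname{dist}(x,Z)>2h\}.$$

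*Step 3: Screening.* Pull each arm afresh, at most $t_0$ times. Stop and *clear* the arm as soon as $\operatorname{dist}(\hat y_t,\widehat R)>\operatorname{rad}(t,\beta)$.

*Step 4: Output.* Flag the arms that were not cleared.

The distance to an empty set is $\infty$. Step 2 uses no pulls, and we do not claim an efficient implementation of it. The scalar rule of Section 6 needs $O(n^2)$ operations after sampling.

## 5 Theoretical Analysis

We first show that SCOUT is valid and attains the best possible threshold. We then determine the number of pulls.

### 5.1 Correctness and Detection Threshold

**Theorem 5.1.** *SCOUT is $\delta$-valid. Given the means and the pilot, each arm with mean in $\widehat R$ is flagged with probability at least $1-\beta$.*

In the rest of Section 5, $(F_n)$ has limit $(F,s)$, $\delta=n^{-a+o(1)}$ for a fixed $a\ge0$, and $\beta\ge n^{-O(1)}$.

**Theorem 5.2 (Detection).** *Let $K\subset\{S_w>1+a\}$ be compact. There is $h_0>0$ such that, for all large $n$ and all $h\in[1/\log n,h_0]$, SCOUT has $\pi_n(x)\ge1-2\beta$ for every $x\in Q$ within $h_0$ of $K$.*

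In particular, the single choice $h=1/\log n$ works for every global distribution and every $K$.

For the converse, fix a cube $V\subset Q$ and $\eta\in(0,1)$. Define the random perturbation
$$J(y)=(1-\eta)y+\eta\xi,\qquad \xi\text{ uniform on }V.$$
It moves a mean by at most $\eta\sqrt d$. Write $JF_n$ for the law of $J(y)$ when $y\sim F_n$.

**Theorem 5.3 (Impossibility).** *Suppose that $\delta\to0$ and $S_{w+}(x)<1+a$.*

*(a) Fix any $V$ and $\eta$. Plant an arm at $J(x)$, with global distribution $JF_n$. Uniformly over all $\delta$-valid algorithms, it is flagged with probability $o(1)$. This holds even for algorithms that know $F_n$ and $x$ and observe all the means exactly.*

*(b) Let $F_n=F$ be a finite mixture of log-concave densities with disjoint closed supports. For a suitable $V$ and all small $\eta$, the same conclusion holds with global distribution $F$ itself.*

By uniformity, $\eta$ may tend to zero slowly in (a). The perturbed sequence then still has limit $(F,s)$, and the planted mean tends to $x$. So the two theorems concern the same class of instances. When $1<S_w(x)=S_{w+}(x)<\infty$, the smallest false-alarm level at which detection at $x$ can be guaranteed is
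$$n^{\,1-S_w(x)+o(1)}.$$

In Example A, the critical distance from a cluster is $aD$. In Example B, the critical radius is $(1+a)\tau$. A detector that only had to be valid under the known Gaussian could use the radius $\sqrt{1+a}\,\tau$. To first order, not knowing that distribution thus costs nothing at constant confidence, and costs a factor $\sqrt{1+a}$ at level $n^{-a}$.

The theorems rest on two complementary lemmas. All proofs for this subsection are in the Appendix. The first lemma shows that a population which fits the data and reaches $x$ bounds the score.

**Lemma 5.4.** *Along a subsequence, let $h_n\to0$ and $\kappa_n\le n^{-1+o(1)}$, and let $G_n$ be log-concave laws on $Q$ with*
$$(1-h_n)\,wG_n(E)\le(1+h_n)F_n(E^{4h_n})+\kappa_n\quad\text{for all Borel }E. \tag{5}$$
*If $G_n(B(x,r))\ge n^{-b-o(1)}$ for every $r>0$, then $S_w(x)\le b$.*

The second lemma turns a small score into a population that reaches $x$ and is statistically invisible.

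**Lemma 5.5 (Hidden population).** *Let $0<v<v'$ and $S_{v'}(x)<b<\infty$. Let $f_n$ be the density of $JF_n$. Take a concentric cube $V'\subsetneq V$ sufficiently close to $V$, and put $Y=(1-\eta)x+\eta V'$. There are log-concave functions $g_n$ on $Q$ such that*
$$\int g_n\ge v,\qquad g_n\le f_n+o(1/n)\ \text{ uniformly},\qquad g_n\ge n^{-b}\ \text{ on }Y.$$

### 5.2 Number of Pulls

Define
$$R=\{S_w>1+a\},\qquad R^+=\{S_{w+}\ge1+a\},\qquad H(E)=\int\frac{dF(y)}{\operatorname{dist}(y,E)^2}.$$
Let $T$ be the total number of pulls. Expectations in the next theorem are taken with all means i.i.d. from $F_n$.

**Theorem 5.6.** *Let $\beta\to0$.*

*(a) Suppose that $s>0$ on the closure of $R^+$, so that outliers are rare. For every sufficiently small fixed $h$, SCOUT flags $o(n)$ arms in expectation, and*
$$\mathbb ET\le\big(2\sigma^2H(R^+)+o(1)\big)\,n\log(1/\beta).$$

*(b) Let rewards be $N(y_i,\sigma^2I)$ and let $K\subset Q$ be nonempty and compact. Suppose an algorithm flags $o(n)$ arms in expectation and has $\pi_n\ge1-2\beta$ on $K$. Then, even if it knows $F_n$,*
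$$\liminf_n\frac{\mathbb ET}{n\log(1/\beta)}\ge2\sigma^2H(K).$$

These constants match. By monotone convergence, the supremum of $H(K)$ over compact $K\subset R$ is $H(R)$. Moreover,
$$R\subset R^+\subset\{S_{w+u}>1+a-u\}\quad\text{for all }u>0.$$
The value of $H$ on the last set is monotone in $u$. So on each line of direction $(1,-1)$, we have $H(R)=H(R^+)$ for all but countably many $(w,a)$. Outside these boundary cases, the constant in (a) is the least one that serves every compact subset of the detectable region.

*Proof of (a).* We first show that $\widehat R\subset R^+$ with probability at least $1-2\alpha$, for large $n$. By (3) and (4), with this probability all pilot averages are accurate to within $h$ and
$$X(U)\ge(1-h)nqF_n(U^h)-L/(2h)\quad\text{for all }U.$$
In each cell not contained in $R^+$, fix a point $x\notin R^+$. There are finitely many such points. Apply Lemma 5.5 to $x$ with $V=Q$, $\eta=h/\sqrt d$, some $v>w$ and some $b<1+a$. Put $G_n=g_n/\int g_n$. Then
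$$wG_n(U)\le\int_Ug_n\le F_n(U^h)+o(1/n),$$
so $G_n$ is feasible. Also $G_n(Y)=\Omega(n^{-b})$, which is much larger than $\delta/n$. Hence some cell meeting $Y$ belongs to $Z$. Since $Y$ lies within $h$ of $x$, the cell of $x$ is disjoint from $\widehat R$. This proves the inclusion.

Every point in the closure of $R^+$ lies in a ball $B$ with $\liminf s_n(B)>0$. By compactness, there are $\Delta_0,c>0$ such that $F_n((R^+)^{\Delta_0})\le n^{-c}$ for large $n$. Since $t_0=O(\log n)$, arms in this neighborhood cost $o(n)$ pulls in expectation. So do the pilot and the event $\widehat R\not\subset R^+$.

Now assume $\widehat R\subset R^+$, and consider an arm at distance $\Delta\ge\Delta_0$ from $R^+$. If $R^+$ is empty, one pull clears it. Otherwise fix $\kappa\in(0,1)$. Uniformly in $\Delta\in[\Delta_0,\sqrt d]$, we have $\operatorname{rad}(t,\beta)\le(1-\kappa)\Delta$ for all
$$t\ge t_\Delta=\frac{(2\sigma^2+o(1))\log(1/\beta)}{(1-\kappa)^2\Delta^2}.$$
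If the arm is not cleared at such a time $t$, then $|\hat y_t-y|\ge\kappa\Delta_0$. This has probability at most $2d\exp(-t\kappa^2\Delta_0^2/(2d\sigma^2))$, which is summable in $t$. So the arm costs $t_\Delta+O(1)$ pulls in expectation. By weak convergence,
$$\lim_n\int\max\{\operatorname{dist}(y,R^+),\Delta_0\}^{-2}\,dF_n(y)\le H(R^+).$$
Summing over arms and letting $\kappa\downarrow0$ gives the bound on $\mathbb ET$.

If $h<\Delta_0/2$, such an arm is cleared by time $t_0$ except with probability $\alpha/n$. Hence $o(n)$ arms are flagged in expectation. ∎

*Proof of (b).* Let $M(y)$ be the expected number of pulls of the planted arm when its mean is $y$. Then $\mathbb ET=n\int M\,dF_n$ and $\int\pi_n\,dF_n\to0$.

Change only the planted mean, from $y$ to a nearest point $x\in K$. By [6, Lemma 1], the expected number of pulls of that arm times the divergence per pull is at least the binary divergence $\operatorname{kl}$ of any output event. Thus
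$$M(y)\frac{|x-y|^2}{2\sigma^2}\ge\operatorname{kl}(\pi_n(y),\pi_n(x))\ge(1-\pi_n(y))\log\frac1{2\beta}-\log2 .$$
Replace $|x-y|$ by $\max\{\operatorname{dist}(y,K),\kappa\}$, whose inverse square is bounded and continuous. Solve for $M(y)$ and integrate against $F_n$. Then let $n\to\infty$ and $\kappa\downarrow0$. ∎

## 6 Scalar Rewards at Constant Confidence

For a fixed $F$ and constant $\delta$, Theorem 5.2 detects every point off the support. We now take $d=1$ and find how close to the support an outlier may lie. As in the GOLD algorithm of [1], we split the arms into communities and flag the small ones. The splitting criterion is different.

Let $k=\lceil wn\rceil$ and take an integer $1\le\ell<k/2$, with $\ell=\lfloor n/\log n\rfloor$ for large $n$. Put
$$p_j(\theta)=\prod_{i=j+1}^{j+\ell}\Big(1+\frac{\theta j}{i}\Big)^{-1},$$
and let $\theta>0$ solve $\sum_{j=1}^np_j(\theta)=w\delta/4$. The algorithm SCOUT-1 has three steps.

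*Step 1.* Pull every arm $\lceil2\sigma^2h^{-2}\log(4n/\delta)\rceil$ times. Put all arms in one community.

*Step 2.* Take a community with $m\ge k$ arms and sorted averages $z_1\le\dots\le z_m$. Put $\nu=m-k+\ell$. With indices clipped to $[1,m]$, define the $\nu$-th neighbor distance
$$W_i=\max\{z_i-z_{i-\nu},\ z_{i+1+\nu}-z_{i+1}\}.$$
If some $i<m$ has $z_{i+1}-z_i>\theta(W_i+2h)+2h$, split the community there. Repeat until no split is possible.

*Step 3.* Flag all arms in communities of fewer than $k$ arms.

**Theorem 6.1.** *SCOUT-1 is $\delta$-valid.*

**Theorem 6.2.** *Let $F_n=F$ be a mixture of log-concave densities on disjoint closed intervals in $(0,1)$. Suppose each has weight above $2w$ and is bounded away from zero on its interval. Fix a cluster $[y_-,y_+]$, with $D$ as in (2), and fix $\kappa>0$.*

*(a) Let $\delta=n^{-o(1)}$, $h=o(1/\log n)$ and $\gamma_n\to0$, with*
$$\gamma_n\ge(1+\kappa)\,D\,\frac{\log(6/(w\delta))}{\log n}.$$
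*With probability at least $1-\delta-o(1)$, SCOUT-1 flags an arm planted at $y_++\gamma_n$ and no other arm.*

*(b) Let $\delta\ge n^{-O(1)}$. Suppose an algorithm is $\delta$-valid on those environments in which every arm is normal. If $\pi_n(y_++\gamma)\ge1/2$ for all $\gamma$ in $[\gamma_n,\gamma_n+D/\log n]\subset[0,1-y_+]$, then for large $n$,*
$$\gamma_n\ge\frac{D}{1+\kappa}\cdot\frac{\log(1/(9\delta))}{\log n}.$$

Left edges are symmetric. The critical distance thus has order $1/\log n$ for small constant $\delta$. It equals $(1+o(1))D\log(1/\delta)/\log n$ when $\delta\to0$ with $\delta=n^{-o(1)}$. This lower bound uses neither a perturbation nor arms outside the populations.

The spacings of the normal arms are only $O(\log n/n)$ here, so they are the wrong scale against which to judge a gap.

**Corollary 6.3.** *Fix $\rho\in(1/2,1)$ and let $\epsilon=o(n/\log^2n)$. There are environments consisting of two populations and no other arms in which an $(\epsilon,\rho)$-outlier arm group exists with probability at least $1/e-o(1)$.*

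## 7 Conclusion

Once normal arms are taken to form large log-concave populations, control of false alarms determines the best outlier rule. That rule is the score (1), and SCOUT attains its threshold with the optimal leading number of pulls. Validity holds for every $n$. The optimality statements are asymptotic, hold in fixed dimension and exclude the stated boundary cases. We report no experiments. An efficient implementation of the normal zone, and the threshold in growing dimension, remain open.

## References

[1] Y. Ban and J. He. Generic outlier detection in multi-armed bandit. KDD, 2020.

[2] H. Zhuang, C. Wang and Y. Wang. Identifying outlier arms in multi-armed bandit. NeurIPS, 2017.

[3] X. Zhang, H. Zhuang, S. Zhang and Y. Zhou. Adaptive double-exploration tradeoff for outlier detection. AAAI, 2020.

[4] Y. Zhu, S. Katariya and R. Nowak. Robust outlier arm identification. ICML, 2020.

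[5] S. Katariya, A. Tripathy and R. Nowak. MaxGap bandit: adaptive algorithms for approximate ranking. NeurIPS, 2019.

[6] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.

[7] H. Robbins. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1970.

[8] M. Malloy and R. Nowak. Sequential testing for sparse recovery. IEEE Trans. Inf. Theory 60, 2014.

[9] L. Davies and U. Gather. The identification of multiple outliers. JASA 88, 1993.

[10] E. Roquain and N. Verzelen. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? Ann. Statist. 50, 2022.

[11] S. Bates, E. Candès, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. Ann. Statist. 51, 2023.

[12] X. Gu, L. Akoglu and A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. NeurIPS, 2019.

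[13] D. L. Hanson and L. H. Koopmans. Tolerance limits for the class of distributions with increasing hazard rates. Ann. Math. Statist. 35, 1964.

[14] R. E. Barlow and F. Proschan. Tolerance and confidence limits for classes of distributions based on failure rate. Ann. Math. Statist. 37, 1966.

[15] F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. St. Petersburg Math. J. 14, 2003.

[16] E. Arias-Castro and H. Jiang. Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925, 2021.

[17] C. Borell. Convex measures on locally convex spaces. Ark. Mat. 12, 1974.

[18] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.

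## Appendix

### Proof of Theorem 5.1

Draw the $t_0$ screening rewards of every arm in advance. Consider four bad events.

1. Some pilot average is off by more than $h$. By (3), this has probability at most $\alpha$.
2. Some screening average at time $t_0$ is off by more than $h$. This also has probability at most $\alpha$.
3. The law $G$ of some population is infeasible. The number of its pilot arms with mean in $U$ is binomial with mean at least $wnqG(U)$. Outside event 1, this number is at most $X(U)$. There are $2^N$ sets $U$ and at most $1/w$ populations, so by (4) this event adds probability at most $\alpha$.
4. Some normal arm lies in a cell to which its population's law gives mass at most $\delta/(2nN)$. This has probability at most $\delta/2$.

The total is at most $3\alpha+\delta/2\le\delta$. Outside these events, every normal mean lies in $Z$. Its screening average then satisfies
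$$\operatorname{dist}(\hat y_{t_0},\widehat R)\ge h>\operatorname{rad}(t_0,\beta),$$
so the arm is cleared.

An arm with mean $y\in\widehat R$ is cleared only if $|\hat y_t-y|>\operatorname{rad}(t,\beta)$ for some $t$. By (3), this has probability at most $\beta$. ∎

### Proof of Lemma 5.4

Pass to a further subsequence on which $G_n$ converges weakly to a law $G$, which is log-concave. For closed $E$ and $r>0$, the portmanteau theorem and (5) give
$$wG(E)\le\liminf wG_n(E^r)\le\limsup F_n(E^{2r})\le F(E^{2r}).$$
Letting $r\downarrow0$ shows that $wG\le F$.

Fix $y\in\operatorname{supp}G$, $t\in(0,1]$ and $r>0$, and put $z=y+t(x-y)$. The numbers $G_n(B(y,r))$ are eventually bounded below by a positive constant. Log-concavity, applied to closed balls, gives
$$G_n(\overline B(z,r))\ge G_n(B(y,r))^{1-t}\,G_n(B(x,r))^t\ge n^{-tb-o(1)}.$$
By (5), $\max\{F_n(B(z,2r)),1/n\}\ge n^{-tb-o(1)}$ along the subsequence. Since $r$ is arbitrary, $s(z)\le tb$. Using this $G$ in (1) gives $S_w(x)\le b$. ∎

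### Proof of Theorem 5.2

By (3) and (4), with probability at least $1-2\alpha\ge1-\beta$,
$$X(U)\le(1+h)nqF_n(U^{3h})+L/h+1\quad\text{for all }U,$$
where the last term accounts for the planted arm. Apply this to the union of the cells meeting a Borel set $E$. On this event, every feasible law satisfies (5) with $h_n=h$ and
$$\kappa_n=\frac{2L/h+1}{nq}.$$
For $h\ge1/\log n$, the quantities $N$, $L$ and $1/q$ are bounded by fixed powers of $\log n$. So $\kappa_n\le n^{-1+o(1)}$ uniformly in $h$.

Call $x$ *covered at $(n,h)$* if some log-concave law satisfying (5) gives mass above $\delta/(2nN)$ to $\overline B(x,3h)$. This is a deterministic property. On the event above, every point that is not covered lies in $\widehat R$. By Theorem 5.1, such a point has $\pi_n(x)\ge1-2\beta$.

Suppose no suitable $h_0$ exists. Then there are $n_j\to\infty$, $h_j\in[1/\log n_j,1/j]$, and points $x_j$ within $1/j$ of $K$ that are covered at $(n_j,h_j)$. Along a subsequence, $x_j\to x\in K$. Since $\delta/(2nN)=n^{-1-a+o(1)}$, Lemma 5.4 gives $S_w(x)\le1+a$. This contradicts the choice of $K$. ∎

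### Proof of Lemma 5.5

Choose $b_0\in(0,b)$ and a log-concave law $G$ with $v'G\le F$ such that
$$s(y+t(x-y))\le tb_0\qquad(y\in\operatorname{supp}G,\ 0<t\le1). \tag{6}$$
Put $c=1/(\eta^d\operatorname{vol}V)\ge1$, so that
$$f_n(z)=c\,F_n\{y:z\in(1-\eta)y+\eta V\}.$$
Let $P(u)=\{y:u\in(1-\eta)y+\eta V'\}$. Since $V'$ lies in the interior of $V$, there is $r>0$ such that
$$f_n(z)\ge c\,F_n(P(u)^r)\qquad\text{whenever }|z-u|\le r. \tag{7}$$

We need two uniform estimates for this $r$:
$$F_n(E^r)\ge F(E)-o(1)\quad\text{for all Borel }E, \tag{8}$$
$$\max\{F_n(B(z,r)),1/n\}\ge n^{-s(z)-o(1)}\quad\text{for all }z\in Q. \tag{9}$$
The first is convergence in the Lévy–Prokhorov metric. For the second, cover $Q$ by finitely many open balls of radius $r/2$. A ball $B$ of this cover that contains $z$ lies in $B(z,r)$ and has $\limsup s_n(B)\le s(z)$.

*Construction.* Fix $v''\in(v,v')$ and put $g(u)=v''c\,G(P(u))$. The sets $P(u)$ are translates of one cube and depend affinely on $u$, so $g$ is log-concave. It is supported in $Q$ and bounded by $c$. Its integral is $v''\operatorname{vol}V'/\operatorname{vol}V$, which exceeds $v$ when $V'$ is close to $V$.

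Choose $\zeta>0$ so that the convex set $A=\{g\ge\zeta\}$ has $\int_Ag\ge v$. With $\sup\emptyset=0$, define
$$g_n(z)=\sup\big\{g(u)^{1-t}n^{-tb}:\ z=(1-t)u+tu',\ u\in A,\ u'\in Y,\ t\in[0,1]\big\}.$$
Then $\log g_n$ is the concave envelope of two concave functions: $\log g$ on $A$ and $-b\log n$ on $Y$. So $g_n$ is log-concave and supported in $Q$. Also $\int g_n\ge v$, and $g_n\ge n^{-b}$ on $Y$.

*Domination.* Fix a representation $z=(1-t)u+tu'$, and let $\omega=g(u)^{1-t}n^{-tb}$. Put $t_1=r/\sqrt d$.

Suppose $t\le t_1$. Then $|z-u|\le r$. For large $n$ we have $n^{-b}\le\zeta\le g(u)$, so (7) and (8) give
$$f_n(z)\ge(v'/v'')\,g(u)-o(1)\ge g(u)\ge\omega .$$

Suppose $t>t_1$. Since $g(u)>0$, there is $y\in P(u)\cap\operatorname{supp}G$. Also $x\in P(u')$. By convexity of $V'$, the point $z_0=y+t(x-y)$ lies in $P(z)$. Hence (7) gives $f_n(z)\ge F_n(B(z_0,r))$. By (9) and (6),
$$\max\{f_n(z),1/n\}\ge n^{-tb_0-o(1)}\ge\omega\, n^{t_1(b-b_0)-o(1)}.$$
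Therefore $\omega\le f_n(z)+o(1/n)$.

All error terms are uniform over representations. Taking the supremum completes the proof. ∎

### Proof of Theorem 5.3

*(a)* Apply Lemma 5.5 with some $v>w$ and $b<1+a$. Put $\bar f_n=\max\{f_n,g_n\}$ and $m_n=\int\bar f_n=1+o(1/n)$.

Draw all means i.i.d. from $\bar f_n/m_n$. Independently mark an arm with mean $z$ as a *member* with probability $g_n(z)/\bar f_n(z)$. Given the set of members, their means are i.i.d. with log-concave density $g_n/\int g_n$. There are at least $wn$ members except with probability $e^{-\Omega(n)}$. So a $\delta$-valid algorithm flags some member with probability at most $\delta+e^{-\Omega(n)}$.

Let
$$p=\min\big\{\sqrt\delta/n,\ n^{-b}\operatorname{vol}(Y)/m_n\big\}.$$
Then $np\to0$ and $np/\delta\to\infty$. Since $g_n\ge n^{-b}$ on $Y$, we can further mark some members as *special*, so that each arm is independently special with probability $p$ and a special arm has its mean uniform on $Y$.

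The law of a non-special mean is within $o(1/n)$ of $f_n$ in total variation. Given that exactly one arm is special, the instance is therefore within $o(1)$ of the planted model with a uniform point of $Y$. Let $\bar\pi$ be the power in that model. Then
$$\delta+e^{-\Omega(n)}\ge np(1-p)^{n-1}\big(\bar\pi-o(1)\big),$$
so $\bar\pi\to0$ uniformly over algorithms. Finally, $J(x)$ lies in $Y$ with probability $\operatorname{vol}V'/\operatorname{vol}V$, and is then uniform on $Y$. This probability can be made arbitrarily close to one.

*(b)* Choose $w'>w$, $b<1+a$, and a law $G$ witnessing $S_{w'}(x)<b$. Its support is convex, so it lies in the support of one component. Let $f$ be the density of $F$ restricted to that component, and let $W=\int f$.

A segment that leaves this component immediately meets points with $s=1$. So the supremum in (1) for $G$ is unchanged if we set $s=1$ on all the other components. We may therefore apply Lemma 5.5 to the constant sequence $f/W$, with $v'=w'/W$ and $v=w''/W$, where $w<w''<w'$.

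Take a cube $V$ on which $f\ge c_0>0$. For $\xi\in V$, log-concavity gives
$$f((1-\eta)y+\eta\xi)\ge f(y)^{1-\eta}c_0^\eta\ge(c_0/\sup f)^\eta f(y).$$
So the perturbed density in the lemma is at most $C_\eta f/W$, where
$$C_\eta=(1-\eta)^{-d}(\sup f/c_0)^\eta\to1\quad\text{as }\eta\downarrow0.$$
For small $\eta$, the function $Wg_n/C_\eta$ has mass at least $w''/C_\eta>w$. It is at most $f+o(1/n)$, and it is $\Omega(n^{-b})$ on $Y$. The argument of (a) now applies with the density of $F$ in place of $f_n$, after reducing $p$ by a constant factor. ∎

### Proof of Theorem 6.1

Let $X_1\ge\dots\ge X_M$ be the sorted means of a population. We claim that, for $j+\ell+1\le M$,
$$\mathbb P\big(X_j-X_{j+1}>\theta(X_{j+1}-X_{j+\ell+1})\big)\le p_j(\theta). \tag{10}$$
This is trivial for a point mass. Otherwise the cumulative hazard is convex. So $X_i=\varphi(E_i)$, where $\varphi$ is concave and increasing and the $E_i$ are decreasing standard exponential order statistics.

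By Rényi's representation, $E_i-E_{i+1}=\xi_i/i$ with independent standard exponentials $\xi_i$. By concavity of $\varphi$, the event in (10) implies
$$\xi_j/j>\theta\sum_{i=j+1}^{j+\ell}\xi_i/i .$$
This has probability exactly $p_j(\theta)$, which proves (10).

Take a union bound over $j$, over both orientations of the line, and over at most $1/w$ populations. With probability at least $1-\delta/2$, none of the events in (10) or their mirror images occurs. With probability at least $1-\delta/2$, all averages are accurate to within $h$. Assume both. The sorted averages $\hat X_i$ of a population then satisfy $|\hat X_i-X_i|\le h$.

We show by induction that no population is ever split. Suppose a population lies in a community of size $m$ and has members on both sides of the gap after position $i$. Since $k\ge2\ell+1$, one side has at least $\ell+1$ members. By symmetry, let it be the lower side, and let $j\ge1$ members lie above the gap.

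The community has at most $m-k$ non-members, so $\hat X_{j+\ell+1}\ge z_{i-\nu}$. Also $\hat X_{j+1}\le z_i$. Hence
$$z_{i+1}-z_i\le\hat X_j-\hat X_{j+1}\le\theta(\hat X_{j+1}-\hat X_{j+\ell+1}+2h)+2h\le\theta(W_i+2h)+2h .$$
So no split is made at this gap. Every population ends in a community of at least $k$ arms, and none of its arms is flagged. ∎

### Proof of Theorem 6.2

*(a)* Put $u=\log(6/(w\delta))$ and $\vartheta=(1+\kappa/2)u/\log n$, so that $\vartheta\to0$. We first show that $\theta\le\vartheta$ for large $n$. Since $\log(1+t)\ge t/(1+\vartheta)$ on $[0,\vartheta]$,
$$p_j(\vartheta)\le\exp\Big(-\frac{\vartheta j}{1+\vartheta}\sum_{i=j+1}^{j+\ell}\frac1i\Big).$$
Choose $c>0$ with $(1+\kappa/2)(1-c)>1$. For $j\le n^c$, the harmonic sum is at least $(1-c-o(1))\log n$, so $p_j(\vartheta)\le e^{-uj}$. For $j>n^c$, the product of $j$ and the harmonic sum is at least $j\ell/(j+\ell)\ge n^c/2$, so these terms total $o(\delta)$. Thus
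$$\sum_jp_j(\vartheta)\le\frac{2w\delta}{11}+o(\delta)<\frac{w\delta}4,$$
and $\theta\le\vartheta$.

With probability $1-o(1)$, every cluster has at least $k$ arms. Given the cluster labels, the clusters are then populations. So with probability at least $1-\delta-o(1)$, all averages are accurate and no cluster is split or flagged.

On this event, suppose the planted arm ends in a community of size $m\ge k$. Since $\theta\to0$ and $h\to0$, all gaps in that community are $o(1)$. It therefore consists of the planted arm and the cluster $[y_-,y_+]$. Since $\gamma_n>2h$, the planted arm has the largest average.

By convergence of empirical quantiles, outside an event of probability $o(1)$,
$$W_{m-1}=z_{m-1}-z_{k-\ell-1}=D+o(1).$$
The last gap is at least $\gamma_n-2h$, which exceeds $\vartheta(W_{m-1}+2h)+2h$ for large $n$. A further split is then possible, a contradiction.

*(b)* Let $f$ be the density of $F$ on $[y_-,y_+]$. Choose $y'>y_w$ so close to $y_w$ that
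$$F([y',y_+])>w\qquad\text{and}\qquad y_+-y'>D/(1+\kappa).$$
Put $\psi(y)=f(y')e^{-\lambda(y-y')}$, with $\lambda$ chosen so that $\int_{y_+}^\infty\psi=1/n$. Then $\lambda\sim\log n/(y_+-y')$. For large $n$,
$$\frac{\log n}{D}\le\lambda\le(1+\kappa)\frac{\log n}{D},\qquad\psi(y_++\gamma)=\frac{\lambda e^{-\lambda\gamma}}{n}.$$

Define $g_1=f$ on $[y_-,y']$ and $g_1=\psi$ on $(y',1]$. It is log-concave for large $n$, because $\log f$ has a finite left derivative at $y'$.

Define $g_2=f-\psi$ on $(y',y_+]$. The function $\log(f/\psi)$ is concave, vanishes at $y'$, and is positive at $y_+$ for large $n$. So it is positive on $(y',y_+]$. Since $t\mapsto\log(e^t-1)$ is concave and increasing, $g_2=\psi\cdot(f/\psi-1)$ is log-concave.

The masses of $g_1$ and $g_2$ converge to limits above $w$, and $g_1+g_2=f+\psi\mathbf 1_{(y_+,1]}$. Draw all means i.i.d. from the normalization of the measure $F+\psi\mathbf 1_{(y_+,1]}\,dy$. Condition on the component labels, using $g_1$, $g_2$ and the other clusters as components. Except with probability $e^{-\Omega(n)}$, this gives an environment in which every arm is normal.

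The normalizing constant is at most $1+1/n$. Consider the event that exactly one mean comes from the added piece $\psi\mathbf 1_{(y_+,1]}$ and all others come from $F$. It yields
$$\mathbb P(\text{some arm is flagged})\ge\frac1e\int_0^{1-y_+}\lambda e^{-\lambda\gamma}\,\pi_n(y_++\gamma)\,d\gamma . \tag{11}$$
The left side is at most $\delta+e^{-\Omega(n)}$. The right side is at least $(1-1/e)e^{-\lambda\gamma_n}/(2e)$. Since $2e/(1-1/e)<9$, we get $e^{-\lambda\gamma_n}\le9\delta$ for large $n$. The upper bound on $\lambda$ gives the claim. ∎

### Proof of Corollary 6.3

Let $F$ be uniform on $[1/4,3/4]$. With probability $1-o(1)$, all spacings of $n-1$ draws from $F$ are at most $\log n/n$. An arm planted at $3/4+\gamma$ then forms an $(\epsilon,\rho)$-outlier arm group whenever $\gamma>(1+\epsilon)\log n/n$. This cutoff is $o(1/\log n)$.

Inequality (11) holds for any rule, valid or not. Apply it to the rule that sees the means and flags every $(\epsilon,\rho)$-outlier arm group. The integral tends to one, so such a group exists with probability at least $1/e-o(1)$. The mixture has only the components $g_1$ and $g_2$. Averaging over the component labels gives an environment with two populations and the stated property. ∎
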